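\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{On the stable recovery of two measurable coefficients in the Helmholtz equation from scattering data at two frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned solvers for inverse scattering are trained on rough media and applied to anisotropic ones. We ask what the exact nonlinear problem determines stably in this generality. We consider the planar Helmholtz equation with two unknown real coefficients, a uniformly elliptic matrix and a refractive index, both merely bounded and measurable. We prove that the far-field patterns at any two distinct frequencies determine both coefficients, up to one quasiconformal change of variables, with a logarithmic stability estimate in the metric of homogenization. The same estimate holds for the interior wave fields at every other frequency. No smoothness, weak contrast or low frequency is assumed, and the estimate is optimal up to the power of the logarithm. As consequences, we obtain a distribution-free learning rate for the nonlinear problem and show that an anisotropic medium need not have an isotropic representation.
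\end{abstract}

\section{Introduction}

A plane wave of frequency $\omega>0$ and direction $\zeta\in\mathbb S$ produces in a planar medium $(a,n)$ the total field $u=u(x,\zeta,\omega)$ determined by
\begin{equation}\label{helm}
\nabla\cdot a\nabla u+\omega^2nu=0\quad\mbox{in }\R^2,\qquad u-e^{i\omega x\cdot\zeta}\ \mbox{ is outgoing}.
\end{equation}
Let $\Lambda^\omega(\hat x,\zeta)$ be the far-field pattern of the scattered field \cite{CK}. We write $\B_r$ for the disc of radius $r$ about the origin and put $\Omega=\B_8$.

\begin{definition}[Media and misfit]
{\em The class $\mathcal M_K$ consists of the real measurable pairs $(a,n)$, with $a$ a symmetric matrix, such that $K^{-1}I\le a\le KI$, $|n|\le K$, and $(a,n)=(I,1)$ outside $\B_1$. Given $0<\omega_1<\omega_2$, the} misfit {\em of two media is $\max_{i=1,2}\|\Lambda_1^{\omega_i}-\Lambda_2^{\omega_i}\|_{L^2(\mathbb S\times\mathbb S)}$.}
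\end{definition}

Zhou \cite{Zhou} builds neural networks that recover $a$ and $n$ from such two-frequency data, analyzes them for the Born linearization, and asks for a theory of the true model. That paper also trains on discontinuous isotropic media and tests on anisotropic ones. A theory covering these experiments must first identify what depends continuously on the data, and there are two obstructions. First, a quasiconformal map $F$ that is the identity near infinity leaves the data unchanged when it acts by
\[
F_*a=\frac{DF\,a\,DF^{\top}}{\det DF}\circ F^{-1},\qquad F_*n=\frac{n}{\det DF}\circ F^{-1}.
\]
Second, a fine isotropic laminate has almost the same data as its anisotropic homogenized limit, so no $L^p$ estimate is possible. Convergence in the sense of homogenization is equivalent to norm convergence of the operators $R_a=(-\nabla\cdot a\nabla)^{-1}$ on $L^2(\Omega)$, taken with Dirichlet conditions. Our main result says that there is no further obstruction.

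\begin{theorem}\label{main}
Let $K\ge1$ and $0<\omega_1<\omega_2$. There are $C,c>0$ with the following property. If $(a_1,n_1),(a_2,n_2)\in\mathcal M_K$ have misfit at most $\varepsilon\in(0,\frac12)$, then there is a $C$-quasiconformal map $F$ of the plane, equal to the identity outside $\B_5$, such that
\begin{equation}\label{est}
\|R_{F_*a_1}-R_{a_2}\|_{L^2(\Omega)\to L^2(\Omega)}+\|F_*n_1-n_2\|_{H^{-1}(\Omega)}\le C|\log\varepsilon|^{-c}.
\end{equation}
Moreover, for every $\omega>0$ there is $C_\omega$, independent of the media, such that
\begin{equation}\label{fields}
\sup_{x\in\Omega,\ \zeta\in\mathbb S}|u_1(x,\zeta,\omega)-u_2(F(x),\zeta,\omega)|\le C_\omega|\log\varepsilon|^{-c}.
\end{equation}
\end{theorem}

Thus any admissible medium that fits the data is close to the true one in the sense of \eqref{est}, however it was computed. No smoothness prior is needed.

Earlier results treat the two coefficients separately or assume regularity. At zero frequency, uniqueness for measurable $a$ is due to Astala and P\"aiv\"arinta \cite{AP}, and to Astala, P\"aiv\"arinta and Lassas \cite{APL} for matrices; see \cite{Harrach} for local data. Quantitative stability is known under a prescribed modulus of continuity \cite{CFR,FP}. Without one, Faraco, Kurylev and Ruiz \cite{FKR}, following Alessandrini and Cabib \cite{AC}, proved stability in the topology of homogenization by compactness, with no rate. Theirs is the closest predecessor of Theorem \ref{main}. For $a=I$ and large potentials, uniqueness is due to Bukhgeim \cite{Buk} and stability to \cite{NS,BIY}; potentials in $L^p$, $p>1$, were treated recently in \cite{CW,Fei}. The two-frequency theorems of \cite{Nach88,Gylys} use the Liouville transformation and hence derivatives of $a$. For the nonlinear problem with $a=I$, neural operators are analyzed in \cite{STW,WLL}.

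The proof views evaluation at a point of the first medium as a linear functional on the solutions of the second. This functional does not annihilate the exponentially growing solutions whose parameter $k$ satisfies $C\le|k|\le|\log\varepsilon|^{1/3}$. We show that every such functional is close to a multiple of a point evaluation. Besides homogenization, two difficulties are absent from the static problem. The growing solutions may fail to exist for small $k$, and each frequency produces its own change of variables. We borrow the $\bar\partial$-equation in $k$ from \cite{Nach96,AP} and the counting of zeros in the $k$-plane from \cite{AP}. The removal of a potential along a nodal set is due to Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN}. The selection of good scales by subadditivity is modeled on \cite{AKM}, and the comparison of media through their Green's functions goes back to \cite{LTU}.

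Section \ref{sec:cgo} studies the growing solutions, and Section \ref{sec:loc} proves the localization of functionals. Section \ref{sec:one} treats one frequency, and Section \ref{sec:two} couples the two frequencies and proves Theorem \ref{main}. Consequences and optimality are discussed in Section \ref{sec:cons}. Three auxiliary lemmas are proved in the appendix.

\section{Properties of the exponentially growing solutions}\label{sec:cgo}

We identify $\R^2$ with $\C$, and $J$ denotes rotation by $\pi/2$. At frequency $\omega$ put
\[
L=-\nabla\cdot a\nabla-V,\qquad V=\omega^2n1_{\B_3}.
\]
The constants $C,c>0$ depend on $K$ and the frequencies and change from line to line. Points lie in a fixed large disc unless they are explicitly sent to infinity.

We use the estimates of De Giorgi--Moser, Caccioppoli and Meyers, the usual bounds for Green's functions and heat kernels \cite{GT,Meyers,Aronson}, and the compactness of $H$-convergence \cite{Tartar}. We also use the following facts from \cite{AIM}. Call $f$ {\em $\sigma$-holomorphic} if $\nabla\Im f=J\sigma\nabla\Re f$. For uniformly elliptic $\sigma$, such an $f$ is a holomorphic function of a quasiconformal map. Quasiconformal maps of the plane are quasisymmetric. When normalized, they form a compact family that is bounded in $W^{1,q}_{loc}$ for some $q>2$. If the Beltrami coefficient is also $O(e^{-|z|})$, the principal solution satisfies
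\begin{equation}\label{qc}
|\Phi(z)-z|\le \frac{C}{1+|z|},\qquad c|y-z|^C\le|\Phi(y)-\Phi(z)|\le C|y-z|^c\quad(|y-z|\le1).
\end{equation}
A nontrivial solution of $|\bar\partial w|\le C|w|$ has only isolated zeros, each of positive index. Finally, on discs of a fixed small radius, $L$ has a solution with values in $[\frac12,2]$. Dividing by it gives unique continuation and, on such discs, the maximum principle up to a factor $4$.

\subsection{Existence and representation}

For $k\ne0$ let $g_k(z)=\frac1{2\pi}\Re E_1(-kz)$ be Faddeev's fundamental solution of $-\Delta$, where $E_1(t)=\int_t^\infty e^{-s}\,ds/s$. Call $u$ {\em $k$-decaying} if $e^{-\Re kz}u\to0$ at infinity. By Liouville's theorem applied to $e^{-kz}\partial u$, an entire harmonic $k$-decaying function vanishes.

Let $P=L+\Delta$. The operator $I+g_k*P$ on $H^1(\B_4)$ is real-analytic in $k$. It is Fredholm of index zero, because replacing $g_k$ by the Dirichlet Green's function and $V$ by $0$ is a compact change that makes it invertible. Call $k$ {\em regular} if it is invertible. Then there is a unique solution $\psi_k$ with $\psi_k-e^{kz}$ $k$-decaying, and a unique $k$-decaying solution $G_k(\cdot,y)$ of $LG=\delta_y$, which is real. Differentiating the integral equations, with $d_kg_k=-\frac1{2\pi}\Re(e^{kz}dk/k)$ and the symmetry of $P$, gives the usual identities
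\begin{equation}\label{dbar}
\bar\partial_k\psi_k=\tau(k)\overline{\psi_k},\qquad
d_kG_k(z,y)=-\frac1{2\pi}\Re\Big(\psi_k(z)\psi_{-k}(y)\frac{dk}k\Big),\qquad G_k(z,y)=G_{-k}(y,z),
\end{equation}
where $4\pi\bar k\tau(k)=\langle P\psi_k,\overline{e^{-kz}}\rangle$. As $z\to\infty$,
\begin{equation}\label{far}
\bar\partial_z\psi_k=\overline{(ke^{kz}/z)}\,(\tau(k)+o(1)),\qquad
G_k(z,y)=-\frac1{2\pi}\Re\frac{e^{kz}\psi_{-k}(y)}{kz}+o(|e^{kz}/z|).
\end{equation}
Put $u_{k,b}=\Re(b\psi_k)$ for $b\in\C$.

\begin{prop}\label{rep}
There is $k_0$ such that every $k$ with $|k|\ge k_0$ is regular and
\begin{equation}\label{repr}
u_{k,b}=\varphi\Re(be^{k\Phi}),\qquad G_k(z,y)=\varphi(z)\varphi(y)\,g_k(\Phi(z)-\Phi(y)).
\end{equation}
Here the pair $(\varphi,\Phi)$ depends on the solution represented. The map $\Phi$ is $C$-quasiconformal and satisfies \eqref{qc}, the function $be^{k\Phi}$ is $\varphi^2a$-holomorphic, and
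\[
\|e^{|z|}(\varphi-1)\|_\infty+\|\nabla\varphi\|_2\le C|k|^{-c}.
\]
Moreover, $|\psi_k(z)|=e^{\Re kz+O(|k|)}$ on $\C$, and $|\tau(k)|\le C|k|$.
\end{prop}

\begin{proof}
Call a real function $u$ a {\em wave} if $Lu=s\delta_y$ and $u-\Re(be^{kz})$ is $k$-decaying, for some $s\in\R$ and $b\in\C$. Call it {\em dense} if it is $\rho_0$-dense in the sense of Lemma \ref{nodal}. That lemma writes a dense wave as $\varphi\cdot v\circ\Phi$, with $v(w)=\Re(be^{kw})+s'g_k(w-w_0)$.

If $v\not\equiv0$, then $v$ takes both signs in every disc of radius $C/|k|$. Indeed, in the variable $t=-k(w-w_0)$ we have $v=\Re\int_t^{t+\infty}e^{-t'}Q(t')\,dt'$, with $Q(t)=b'+s'/(2\pi t)$. On horizontal lines far from the zero and the pole of $Q$, the quotient $Q'/Q$ is small, so the integral is $e^{-t}Q(t)$ up to a small relative error. Its argument turns by more than $2\pi$ along a vertical segment of length $3\pi$.

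By \eqref{qc}, a nonzero dense wave therefore takes both signs in every disc of radius $C|k|^{-c}$. This is less than $\rho_0/2$ when $|k|\ge k_0$. Hence density is an open condition along continuous families of waves with $b\neq0$; near infinity it is guaranteed by $b\ne0$. It is also a closed condition.

Apply this to $L_t=-\Delta+tP$, $0\le t\le1$. Suppose that $t_*$ is the first value at which $k$ is not regular. For $t<t_*$ the waves $u_{k,1}$ are dense, hence locally uniformly bounded. A subsequence converges to a dense wave $u$ for $L_{t_*}$ with $b=1$. If $h$ is a real element of the kernel, then all the waves $u+\theta h$, $\theta\in\R$, are dense, hence locally uniformly bounded. So $h=0$, a contradiction.

Thus $k$ is regular and all $u_{k,b}$ are dense. So is $G_k(\cdot,y)$, as the limit of $G_k(\cdot,y)+\theta u_{k,1}$ as $\theta\downarrow0$, a family connected to $u_{k,1}$. Lemma \ref{nodal} with $\rho=C|k|^{-c}$ now gives \eqref{repr} and the bounds for $\varphi$.

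Comparing \eqref{repr} with \eqref{far} gives $\psi_{-k}(y)=\varphi(y)e^{-k\Phi(y)}$, and hence the estimate for $|\psi_k|$. For $|z|\ge|k|$, \eqref{qc} gives $|\psi_k|\le Ce^{\Re kz}$, so $|\nabla\psi_k|\le C|k|e^{\Re kz}$ on $|z|=2|k|$. By \eqref{far}, the mean of the antiholomorphic function $\overline{ze^{-kz}}\,\bar\partial\psi_k$ on this circle is $\bar k\tau(k)$. This bounds $\tau$.
\end{proof}

\subsection{Conjugate functions and logarithms}

The function $be^{k\Phi}$ depends nonlinearly on $b$, and we need a linear substitute. Let $p=\psi_{k_0}$, $|k|\ge2k_0$ and $u=u_{k,b}$. Define $W$ by $\nabla W=Ja(p\nabla u-u\nabla p)$ and $W\to0$ along the ray $kz\to-\infty$. Put
\[
\hat u=u+i\Re(W/p).
\]
This is real-linear in $b$. Since $\nabla W$ decays exponentially in a sector around the ray, the ray can be kept fixed when $k$ varies locally. Hence $\Im\hat u_{k,b}(z)=\Re(b\tilde\psi_k(z))$, where $\tilde\psi_k$ satisfies the first equation in \eqref{dbar}.

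\begin{lemma}\label{conj}
There is $k_1$ such that $|\hat u_{k,b}-f|\le|f|/10$ on $\C$ for $|k|\ge k_1-1$, where $f=be^{k\Phi}$.
\end{lemma}

\begin{proof}
Let $v=\Im f$ and $q=p/\varphi$. Then $\nabla v=Ja(\varphi\nabla u-u\nabla\varphi)$, so
\[
\nabla(W-qv)=-v\nabla q-u\varphi Ja\nabla q.
\]
Call the preimage under $k\Phi$ of a unit disc a {\em cell}. Cells are comparable to discs and have diameter $O(|k|^{-c})$. On a cell, $\|\nabla q\|_{L^2}=o(|p|)$ as $|k|\to\infty$, uniformly. By Poincar\'e's inequality, the means of $W-qv$ on adjacent cells differ by $o(|pf|)$.

Follow the chain of cells from $z$ along which $k\Phi$ moves horizontally to the left. Along it $|pf|$ decreases geometrically and $W-qv\to0$. So the mean of $|W-pv|$ on the cell at $z$ is $o(|pf|(z))$. By Meyers' estimate, $(W-pv)/|pf|(z)$ is uniformly H\"older continuous on the rescaled cell, so the bound is pointwise. Also $u=(1+o(1))\Re f$.
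\end{proof}

For $|k|\ge k_1$ there is therefore a jointly continuous logarithm
\[
\mu(z,k,b)=\log(\hat u_{k,b}(z)/b),\qquad |\mu(z,k,b)-k\Phi(z)|\le1.
\]
We will use an elementary fact. Let $Av=ve^{\mu(v)}$ be a real-linear automorphism of $\C$, with $\mu$ continuous. Then $A$ preserves orientation and $\Im\mu$ varies by less than $\pi$. The transpose of $A$ for the pairing $\Re(vv')$ has the form
\begin{equation}\label{transp}
v'\mapsto v'e^{\mu'},\qquad\mbox{with $\mu'$ continuous and within $2\pi$ of the range of $\mu$}.
\end{equation}
Indeed, $e^{\Re\mu'}$ lies between the singular values of $A$. Pairing with a $v$ for which $vv'e^{\mu'}>0$ selects a branch with $|\Im\mu'-\Im\mu(v)|<\pi/2$. In particular, $\log\psi_k(z)=kz+O(|k|)$.

Define
\begin{gather*}
m_k(z)=\max_{|b|=1}|\hat u_{k,b}(z)|,\qquad \lambda(k;y,d)=\operatorname*{osc}_{B(y,d)}\Im\mu(\cdot,k,1),\\
\Xi_k(y,z)=\{\mu(y,k,b)-\mu(z,k,b):b\ne0\}.
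\end{gather*}
The number $\lambda$ is the local frequency at scale $d$. The set $\Xi_k(y,z)$ is connected, and the imaginary parts of its points differ by at most $2\pi$. By quasisymmetry and \eqref{qc}, each $\xi\in\Xi_k(y,z)$ satisfies
\begin{equation}\label{size}
1+|\xi|\asymp1+\lambda(k;y,|y-z|),\qquad c|k||y-z|^C-C\le|\xi|\le C|k||y-z|^c+C.
\end{equation}
These facts give the following {\em cone property}. Suppose that one point within distance $C$ of $\Xi_k(y,z)$ has large modulus $M$ and makes a small angle $\eta$ with the negative axis. Then all such points have modulus $\asymp M$ and make an angle $O(\eta+1/M)$ with that axis.

\begin{lemma}\label{poly}
The function $T_z(k)=(G_{k_1}-G_k)(z,z)$ satisfies $c\log|k|-C\le T_z(k)\le C\log|k|$. Moreover, $m_k(z)m_{-k}(z)\le|k|^C$, and $m_{k'}(z)\le|k|^Cm_k(z)$ for $|k-k'|\le|k|^{-2}$.
\end{lemma}

\begin{proof}
The difference $(G_{k_1}-G_k)(\cdot,z)$ is a solution without singularity. On the small curve $|k||\Phi-\Phi(z)|=1$ we have $|G_k|\le C$ and $G_{k_1}\asymp\log|k|$ for large $k$. The maximum principle gives the first claim.

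Let $\rho=|k|^{-C}$ be so small that $|k||\Phi-\Phi(z)|\le1$ on $B(z,4\rho)$ for all the maps $\Phi$. The same argument gives $|G_k-G_{k'}|(z',z'')\le C\log|k|$ for $z',z''\in B(z,\rho)$ and $|k-k'|\le1$. Since $\log\psi_k=O(|k|)$ and $|\bar\partial_k\log\psi_k|\le C|k|$, the Cauchy--Pompeiu formula gives
\[
|\log\psi_k-\log\psi_{k'}|\le C|k||k-k'|^{1/2}.
\]
Integrating \eqref{dbar} along a segment of length $c|k|^{-2}$ in a suitable direction yields $|\psi_k(z')\psi_{-k}(z'')|\le|k|^C$. Finally, the image of $B(z,\rho)$ under $k\Phi$ contains a disc of radius $|k|^{-C}$. So $m_k(z)$ and $\sup_{B(z,\rho)}|\psi_k|$ agree up to a factor $|k|^C$. The remaining claims follow.
\end{proof}

\subsection{Nondegenerate functionals and valleys}

Let $\ell$ be a real measure of mass at most $C$ on a fixed disc, and put $w(k)=\int\psi_k\,d\ell$. Call $\ell$ {\em nondegenerate up to $N$} if $w$ has a continuous logarithm with $|\log w|\le C|k|$ on $k_1\le|k|\le N$. By \eqref{transp} there is then a continuous function $\gamma$ such that
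\begin{equation}\label{gam}
\ell(u_{k,b})=\Re\big(e^{\gamma(z,k)}\hat u_{k,b}(z)\big)\quad\mbox{for all }b,\qquad \gamma(z,k)=-kz+O(|k|)\quad(z\in\C),
\end{equation}
and
\begin{equation}\label{shift}
\operatorname{dist}\big(\gamma(z,k)-\gamma(y,k),\,\Xi_k(y,z)\big)\le2\pi.
\end{equation}
For $z$ in a fixed disc, $|\gamma(z,k)|\le C_1$ on $|k|=k_1$. We write $\gamma_y$ for the function belonging to $\ell=\delta_y$, so that $\gamma_y(y,\cdot)=0$.

\begin{lemma}\label{count}
For each $z$, either $\gamma(z,\cdot)$ is constant or all solutions of $\gamma(z,k)=\xi$ are isolated and have positive index.

Let $U$ be open with $\{|k|\le k_1\}\subset U\subset\{|k|<N\}$. Suppose that $|\gamma(z,k)|>\nu$ on $\partial U$ for all $z$ in an unbounded connected set. For such $z$, the map $\gamma(z,\cdot)$ has degree one on $\partial U$. Each $\xi$ with $C_1<|\xi|\le\nu$ has exactly one preimage $k(z,\xi)$ in $U$, and it is continuous in $(z,\xi)$. The preimage of a circle $|\xi|=\mathrm{const}$ is a Jordan curve around $\{|k|\le k_1\}$.
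\end{lemma}

\begin{proof}
Write $\ell(u_{k,b})-\Re(e^\xi\hat u_{k,b}(z))=\Re(bw'(k))$. Then $\bar\partial w'=\tau\overline{w'}$, and $w'$ is the image of $e^\gamma-e^\xi$ under an orientation-preserving linear map. This proves the first claim. Letting $z\to\infty$ deforms $\gamma(z,\cdot)$ on $\partial U$ to $-kz$, so its degree is one. The inner circle contributes no winding about $\xi$, so there is exactly one preimage. Lastly, the level set $|\gamma|=|\xi|$ separates the inner circle from $\partial U$.
\end{proof}

Fix a small $\eta>0$ and define the {\em valley}
\[
\V_M(y,z)=\{k:\ M\le|\gamma_y(z,k)|\le M^2,\ |\arg(-\gamma_y(z,k))|\le\eta\}.
\]

\begin{lemma}\label{valley}
Let $|y-z|\ge s$ and $M\ge s^{-C}$, with $s$ small. Then $\V_M(y,z)\subset\{|k|\le M^3\}$. Any two of its points are joined by a path in $\{|k|\le2M^3\}$ with $\int m_k(y)m_{-k}(z)|dk|\le e^{-cM}$, and $|G_k(y,z)|\le e^{-cM}$ on it. The point $k$ with $\gamma_y(z,k)=-M^{3/2}$ belongs to $\V_M(y,z')$ whenever $|z'-z|\le c|z-y|$.
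\end{lemma}

\begin{proof}
The inclusion follows from \eqref{size}, and the valley is connected by Lemma \ref{count}. By the cone property, $m_k(y)\le e^{-cM}m_k(z)$ on it, so $m_k(y)m_{-k}(z)\le M^Ce^{-cM}$ by Lemma \ref{poly}. By the same lemma this persists on the squares of a grid of mesh $M^{-7}$ that meet the valley. These squares contain a path of length at most $M^C$. The last claim follows from \eqref{shift} and quasisymmetry.

By \eqref{dbar}, $G_k(y,z)$ converges as $k$ runs through the overlapping valleys $\V_{2^jM}(y,z)$, with error $e^{-cM}$. By the last claim, the limit is locally a uniform limit of solutions, so it is a solution in $z\ne y$. For large $z$ it vanishes, by \eqref{repr} and \eqref{gam}. By unique continuation it vanishes identically.
\end{proof}

\section{Localization of nondegenerate functionals}\label{sec:loc}

Throughout this section $\ell$ is nondegenerate up to a large $N$.

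\subsection{Locating the point}

\begin{prop}\label{locate}
There is $y$ with $|y|\le C$ such that $|\gamma(y,k)|\le C$ for $k_1\le|k|\le N^c$.
\end{prop}

Let $U(y,d,\nu)$ be the component of $\{|k|\le k_1\}\cup\{\lambda(k;y,d)<\nu\}$ that contains the origin. Call $(y,d,\nu)$ {\em controlled} if $U=U(y,d,\nu)\subset\{|k|<N\}$ and $|\gamma(y,k)|\le\nu$ on $U$. Here and below, $\gamma$ is evaluated only for $|k|\ge k_1$. If $\nu$ is large, then \eqref{shift} and quasisymmetry give $R_0$ such that $|\gamma(z,k)|>\nu$ for $k\in\partial U$ and $|z-y|\ge R_0d$. So Lemma \ref{count} applies to these $z$.

In the next two lemmas $|y|$ and $d$ are bounded. The constants $C$ and $R$ do not depend on the bound.

\begin{lemma}\label{schwarz}
If $(y,d,\nu)$ is controlled and $\nu$ is large, then $|\gamma(y,k)|\le C\lambda(k;y,d)+C'$ on $U$.
\end{lemma}

\begin{proof}
We may assume that $|k|$ is large. By \eqref{gam} and degree theory, $\gamma(z_*,k)=0$ for some $|z_*|\le C$. Choose a closed disc $\Delta$ about $z_*$, of radius at most $1$, on which the local frequency of $k$ equals a large constant. By \eqref{shift} and \eqref{size}, we have $|\gamma(\cdot,k)|\le C'$ on $\Delta$, and $|\gamma(\cdot,k)|>C_1$ on and outside $\partial\Delta$. Hence $\gamma(\cdot,k)$ winds once around the origin along $\partial\Delta$.

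Suppose that $\Delta$ misses $B(y,R_0d)$. Then $k(z,\xi)$ is defined on $\Delta\times\{C_1<|\xi|\le\nu\}$. The loop $z\mapsto(z,\gamma(z,k))$, $z\in\partial\Delta$, is homotopic there to a circle in $\xi$. Its image under $k(\cdot,\cdot)$ must therefore wind around the origin. But this image is the constant $k$. So $\Delta$ meets $B(y,R_0d)$, and \eqref{shift} gives the claim.
\end{proof}

\begin{lemma}\label{halve}
There is $R$, and for every $\nu_0$ there are $Q$ and $\nu_*$, with the following property. If $(y,d,\nu)$ is controlled and $\nu\ge\nu_*$, then so is some $(y',d/2,\nu')$ with $|y'-y|\le Rd$ and $\max(\nu_0,\nu/Q)\le\nu'\le\nu/2$.
\end{lemma}

\begin{proof}
Otherwise take a sequence of counterexamples with $Q=j$ and $\nu_j\ge j$. Rescale $z$ so that $y=0$ and $d=1$. Lemma \ref{good} provides $\nu_j'$ and a quasiconformal map $\Theta$. Put
\[
h_j(k)=\gamma(0,k)/\nu_j',\qquad \xi_j(k)=(\gamma(0,k)-\gamma(1,k))/\nu_j'.
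\]
When $\lambda(k;0,1)\asymp\nu_j'$, we have $|k|\to\infty$ and $\varphi\to1$, so Lemma \ref{good} applies to $k\Phi+\log b$. The limit is a multiple of $\Theta$. The multiple is independent of $b$, because the imaginary part is. By \eqref{shift},
\begin{equation}\label{lin}
\gamma(z,k)/\nu_j'=h_j(k)-\xi_j(k)\Theta(z)+o(1),
\end{equation}
uniformly for bounded $z$ and $\lambda(k;0,1)=O(\nu_j')$. When $\lambda=o(\nu_j')$ this is trivial.

By Lemma \ref{schwarz}, $|h_j|\le C|\xi_j|+o(1)$. Hence Lemma \ref{count} applies on $U(0,1,t\nu_j')$ for each fixed $t$ and large fixed $z$. With \eqref{lin}, it shows that $\xi_j$ has degree one on the boundary of this set, where $|\xi_j|\asymp t$. On the inner circle, $\xi_j=o(1)$.

Pass to a subsequence along which the sets $\{(\xi_j(k),h_j(k)):k\in U(0,1,\nu_j)\}$ converge locally to a closed set $\mathcal G\subset\C^2$. It projects onto the $\xi$-plane, and $|h|\le C|\xi|$ on it.

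{\em The set $\mathcal G$ is a Lipschitz graph.} Suppose that two of its points, with $\xi\ne\xi'$, have a slope $\alpha=(h-h')/(\xi-\xi')$ of large modulus. Let $k_j,k_j'$ approximate them. By \eqref{lin} and degree theory, there are $z_j\to\Theta^{-1}(\alpha)$ with $\gamma(z_j,k_j)=\gamma(z_j,k_j')$. The common value is $\nu_j'(h-\alpha\xi+o(1))$. Here $h-\alpha\xi=h'-\alpha\xi'\ne0$, since otherwise $\xi=\xi'=0$. So its modulus lies between $C_1$ and $\nu_j$. As $|z_j|>R_0$, this contradicts Lemma \ref{count}. Two points with $\xi=\xi'$ and $h\ne h'$ are excluded by comparing them with a third point nearby.

{\em The graph is a line.} Write $\mathcal G$ as the graph of $h$. Since $\xi_j$ has degree one, \eqref{lin} and the multiplication formula for degrees transfer the positivity in Lemma \ref{count} to the limit. Thus, for every $\alpha\in\C$, the map $h(\xi)-\alpha\xi$ has nonnegative degree on all discs in $\C\setminus\{0\}$. At a point of differentiability this gives $|\partial h-\alpha|\ge|\bar\partial h|$ for all $\alpha$, so $\bar\partial h=0$. Hence $h=\alpha_0\xi$ with $|\alpha_0|\le C$.

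Put $y'=\Theta^{-1}(\alpha_0)$, so that $|y'|\le R$. Since $1+\lambda(k;y',\frac12)\asymp1+\lambda(k;0,1)$, we have $U(y',\frac12,\nu_j')\subset U(0,1,C\nu_j')$. On this set $\gamma(y',k)=o(\nu_j')$, by \eqref{lin}. So $(y',\frac12,\nu_j')$ is controlled for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{locate}]
For a large constant $d_0$, the triple $(0,d_0,N)$ is controlled, by \eqref{qc} and \eqref{gam}. Apply Lemma \ref{halve} until $\nu<\nu_*$. The centers stay in $\B_{2Rd_0}$, and there are at least $c\log N$ steps. So the last triple has $d\le N^{-c}$ and $\nu_0\le\nu<\nu_*$. If $\nu_0$ is large, \eqref{size} shows that its set $U$ contains $\{|k|\le d^{-c}\}$.
\end{proof}

\subsection{Passing to all solutions}

Let $y$ and $r=N^c$ be as in Proposition \ref{locate}. Put $D=r^{-c}$ and $M=D^{-C}$, with $C$ large and $c$ so small that $M^4\le r$. Define
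\[
H_k(z)=\int G_k(x,z)\,d\ell(x).
\]
Then $LH_k=\ell$ and $d_kH_k(z)=-\frac1{2\pi}\Re(w(k)\psi_{-k}(z)dk/k)$. Also $|w(k)|\le Cm_k(y)$ for $|k|\le r$. By Lemma \ref{valley}, for $|z-y|\ge D/2$,
\begin{equation}\label{flat}
|H_k(z)-H_{k'}(z)|\le e^{-cM}\qquad\mbox{for }k,k'\in\V_M(y,z).
\end{equation}
The next lemma bridges the gap between the inner circle and the valley. It uses that $H_k$ is single-valued around the disc $|k|<k_1$.

\begin{lemma}\label{bridge}
If $D/2\le|z-y|\le4D$ and $k\in\V_M(y,z)$, then $|H_k(z)-H_{k_1}(z)|\le C\log(1/D)$.
\end{lemma}

\begin{proof}
Replace $\ell$ by $\delta_y\pm\theta\ell$, with a small constant $\theta$, and let $w$, $\gamma$, $H$ refer to this functional. We still have $|\gamma(y,k)|\le C$. We show that $\Gamma(k)=H_k(z)-H_{k_1}(z)$ is at most $C$ on the valley. This suffices, because the contribution of $\delta_y$ to $\Gamma$ is $O(\log(1/D))$ there, by Lemma \ref{valley}.

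Let $T=T_z$ and $\varrho=w/\psi_k(z)$. By \eqref{dbar},
\[
\partial T=\frac{\psi_k(z)\psi_{-k}(z)}{4\pi k},\qquad\partial\Gamma=-\varrho\,\partial T.
\]
So neither function has critical points. Their gradients are parallel exactly where $\varrho$ is real, and there $\varrho=e^{\gamma(z,k)}$. For real $s$, the function $\partial(\Gamma+sT)$ satisfies an inequality $|\bar\partial f|\le C_r|f|$. Hence $\Gamma+sT$ obeys the maximum principle.

Let $|T|\le C_2$ on the inner circle $|k|=k_1$. Choose a constant $k_2$ with $T\ge10C_2+10$ on $|k|=k_2$. If $\theta$ and $D$ are small, then $|\Gamma+T|\le1$ for $k_1\le|k|\le k_2$.

For $h\le-C_2-2$, let $O_h$ be the component of $\{\Gamma>h\}$ in $k_1\le|k|\le r$ that contains the inner circle. For $h=-C_2-2$ it lies in $\{|k|<k_2\}$. As there are no critical points, $\max_{\overline{O_h}}T$ is continuous in $h$ until $\overline{O_h}$ reaches $|k|=r$. By Lemma \ref{poly}, we may choose $h$ such that this maximum is $C_3\log(1/D)$, with $C_3$ a large constant. Let $k_*$ be a point where it is attained. Then $\Gamma(k_*)=h$ and $\varrho_*=\varrho(k_*)>0$. By Lemma \ref{poly} and \eqref{size}, the number $\gamma_*=\gamma(z,k_*)$ satisfies $C_1+1\le|\gamma_*|\le D^{-C}\le M$.

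Let $0\le s<\varrho_*$. On the curve $\{\Gamma=h\}\cap\overline{O_h}$, the function $\Gamma+sT$ is largest at $k_*$, where it increases inward. So its maximum over $\overline{O_h}$ is attained on the inner circle. This fails for $s=2$, because $O_h$ meets $|k|=k_2$. Hence $\varrho_*\le2$. Letting $s\uparrow\varrho_*$ gives $(\Gamma+\varrho T)(k_*)\le C$.

Since $\Re\gamma_*\le\log2$, the segment $\gamma_*-[0,M^{3/2}]$ avoids the disc $|\xi|\le C_1$. By Lemma \ref{count} it lifts to a curve starting at $k_*$. On this curve $\varrho$ is positive and decreasing. The curve is smooth: at each of its points, $\varrho-\varrho(k)$ is real-analytic, satisfies a $\bar\partial$-inequality and has a zero of index one, so it has an invertible differential. Along the curve, $d(\Gamma+\varrho T)=T\,d\varrho$ and $T\ge-C$. Therefore $\Gamma\le C$ at its endpoint. By the cone property the endpoint lies in $\V_M(y,z)$, and \eqref{flat} completes the proof.
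\end{proof}

\begin{prop}\label{local}
There is a constant $R$ such that every entire solution of $Lu=0$ satisfies
\[
|\ell(u)|\le C\log(1/D)\sup_{B(y,4D)}|u|+e^{-1/D}\sup_{\B_{R+1}}|u|.
\]
\end{prop}

\begin{proof}
Take smooth cutoffs $\chi_i$ supported in $\B_R$, with $\sum_{i\ge0}\chi_i=1$ on $\B_{R-1}$. Let $\chi_0$ be supported in $B(y,2D)$. Let the others be supported in Whitney discs of radius $c\min(|z_i-y|,1)$, centered at points $z_i\notin B(y,D)$. Put $H^0=H_{k_1}$. For $i\ge1$ put $H^i=H_k$, where $\gamma_y(z_i,k)=-M^{3/2}$. This $k$ lies in $\V_M(y,z)$ for all $z$ in the doubled disc. Since $LH^i=\ell$ and $Lu=0$,
\[
\ell(u)=\sum_i\int\nabla\chi_i\cdot a\,(u\nabla H^i-H^i\nabla u).
\]
In $\B_{R-1}$ we have $\sum\nabla\chi_i=0$. So on the $j$-th disc we may replace $H^i$ by the solution $H^i-H^j$. This is $O(e^{-cM})$ for $i\ge1$, by \eqref{flat}, and $O(\log(1/D))$ for $i=0$, by Lemma \ref{bridge}. Outside $\B_{R-2}$, with $R$ large, each $H^i$ is itself $O(e^{-cM})$ on its disc, by \eqref{repr} and \eqref{gam}. Caccioppoli's inequality on each of the $O(\log(1/D))$ discs gives the claim.
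\end{proof}

\section{Stability at one frequency}\label{sec:one}

Let $L_1,L_2$ belong to the two media at one of the frequencies $\omega_i$. We may assume that $\varepsilon$ is small. Superscripts indicate the medium, and $G^j=G^j_{k_1}$.

\begin{prop}\label{onefreq}
There are a $C$-quasiconformal map $F$ and a function $\phi\ge c$ with $\|\phi\|_{C^c}\le C$, such that $F=\mathrm{id}$ and $\phi=1$ outside $\B_5$, and the following holds with $\kappa=|\log\varepsilon|^{-c}$:
\begin{equation}\label{green}
|G^1(x,x')-\phi(x)\phi(x')G^2(F(x),F(x'))|\le C\kappa\qquad(x,x'\in\Omega,\ |x-x'|\ge\kappa).
\end{equation}
Also $|F(x)-x|\le C\kappa$ for $|x|\ge3$.
\end{prop}

\begin{proof}
{\bf(i) The functionals.} Let $\mathcal E$ and $\delta$ be as in Lemma \ref{forward}, and let $N=|\log\varepsilon|^{1/3}$. The function $\mathcal E\psi^2_k-\psi^1_k$ is $k$-decaying and has a source of size $\delta e^{C|k|}$. By \eqref{repr} it is $O(\delta^{1/2})$ for $|k|\le N$, which is much smaller than $|\psi_k^1|$. For $x\in\B_3$, the Hahn--Banach theorem represents $u\mapsto\mathcal Eu(x)$ by a measure $\ell_x$. This measure is nondegenerate up to $N$ for $L_2$.

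Let $y(x)$ be the point given by Proposition \ref{locate}. For $|x|\ge3$ put $y(x)=x$. Then, for $k_1\le|k|\le r$,
\begin{equation}\label{phase}
|\Im\mu^1(x,k,b)-\Im\mu^2(y(x),k,b)|\le C,\qquad|u^1_{k,b}(x)|\le C|\hat u^2_{k,b}(y(x))|.
\end{equation}
For $|x|\ge3$, the branches of the logarithms match up to $O(1)$ by continuity in $k$, since they do so on the inner circle. Exchanging the media gives a map $x(y)$ with the same properties.

{\bf(ii) The change of variables.} If $|y-y'|\ge r^{-c}$, then $\mu^2(y,k,1)-\mu^2(y',k,1)$ winds once around the origin on $|k|=r$, as one sees by sending $y'$ to infinity. So it is purely imaginary for some $k$. With \eqref{size} and \eqref{phase}, this gives
\[
|y(x)-y(x')|\le C(|x-x'|+1/r)^c,\qquad x(y(x))=x+O(r^{-c}).
\]
Given $x$, $k$ and $b$, choose $x'$ with $|k||\Phi^1(x')-\Phi^1(x)|\le\pi$ and $be^{k\Phi^1(x')}$ real. The second bound in \eqref{phase} at $x'$ gives $\Re\mu^1(x,k,b)\le\Re\mu^2(y(x),k,b)+C|k|^{1-c}$. By symmetry,
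\begin{equation}\label{modulus}
|\mu^1(x,k,b)-\mu^2(y(x),k,b)|\le C|k|^{1-c}.
\end{equation}
Take $k=r$ and $b=1$. Then $(\Phi^2)^{-1}\circ\Phi^1(x)=y(x)+O(r^{-c})$. Outside $\B_1$ the Beltrami coefficients of $\Phi^j$ are $O(r^{-c}e^{-|z|})$, so removing them there changes $\Phi^j$ by $O(r^{-c})$. After this change, $(\Phi^2)^{-1}\circ\Phi^1$ is conformal and $C^1$-close to the identity near $4\le|x|\le5$. Interpolating to the identity there gives a quasiconformal map $F=y(\cdot)+O(r^{-c})$.

{\bf(iii) The factor.} Let $y=y(x)$ and $u_0=\Re(\psi^2_{k_1}/\psi^2_{k_1}(y))$. Apply Proposition \ref{local} to $u-u(y)u_0$, with $u=u^2_{k,b}$. We have $|u|\le C|b|m^2_k(y)$ on $B(y,|k|^{-C})$. So H\"older continuity gives, with $\phi_0(x)=\ell_x(u_0)\in\R$,
\begin{equation}\label{close}
|\psi^1_k(x)-\phi_0(x)\psi^2_k(y(x))|\le D^cm^2_k(y(x))\qquad(k_1\le|k|\le D^{-c}).
\end{equation}
For $|x|\ge3$ this holds with $\phi_0=1$. Taking $k=k_1$ shows that $\phi_0$ is $O(D^c)$-close to the H\"older continuous function $\psi^1_{k_1}/\psi^2_{k_1}\circ F$, whose modulus is $\asymp1$. Hence $\phi_0>0$. Let $\phi$ be this modulus, interpolated to $1$ on $4\le|x|\le5$.

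{\bf(iv) The Green's functions.} Let $|x-x'|\ge s$, $y=y(x)$, $y'=y(x')$ and $M'=s^{-C}$. Here $s$ is such a small power of $D$ that $M'^4\le D^{-c}$. Let $k_e$ satisfy $\gamma^2_y(y',k_e)=-M'^{3/2}$. By Lemma \ref{count}, $k_1$ is connected to $k_e$ through the region $|\gamma^2_y|\le C_1+1$ and then along the preimage of the negative axis. On this set $m^2_k(y)\le Cm^2_k(y')$, by \eqref{size} and the cone property. As in Lemma \ref{valley}, we obtain a path with $\int m^2_k(y)m^2_{-k}(y')|dk|\le s^{-C}$.

By \eqref{modulus} and the cone property, $k_e$ also lies in the valley $\V_{M'}(x,x')$ of the first medium. So both $G^1_{k_e}(x,x')$ and $G^2_{k_e}(y,y')$ are $O(e^{-cM'})$. Integrate \eqref{dbar} along the path for both media and use \eqref{close}. This gives
\[
|G^1(x,x')-\phi_0(x)\phi_0(x')G^2(y,y')|\le s^{-C}D^c+Ce^{-cM'}.
\]
Choose $s$ as a small enough power of $D$. By H\"older continuity we may replace $y(\cdot)$ and $\phi_0$ by $F$ and $\phi$.
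\end{proof}

\section{Coupling of the two frequencies}\label{sec:two}

Proposition \ref{onefreq} gives two pairs $(F_1,\phi_1)$ and $(F_2,\phi_2)$, one for each frequency. We must show that they nearly agree. If $a$ were smooth, $F_2\circ F_1^{-1}$ would be almost conformal. For measurable $a$ this argument is not available, because the conformal class is not continuous under homogenization. We construct an almost invariant conductivity instead.

\subsection{Transplanting solutions and weights}

Let $(F,\phi)$ satisfy \eqref{green}. The operator $F_*$ maps $L^\infty(\Omega)$ into $L^p(\Omega)$ for some $p>1$.

\begin{lemma}\label{transplant}
Every bounded $u\in H^1(\Omega)$ with $L_1u\in L^\infty$ has a transplant $u'$, equal to $u$ outside $\B_7$, such that
\[
\|u-\phi\,u'\circ F\|_\infty+\|L_2u'-F_*(\phi L_1u)\|_\infty\le C\kappa^c(\|u\|_\infty+\|L_1u\|_\infty).
\]
\end{lemma}

\begin{proof}
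A function supported outside $\B_5$ is its own transplant. So, after a cutoff, we may assume that $u$ is supported in $\B_6$. Then $u=G^1L_1u$. By \eqref{green}, the function $u''=G^2F_*(\phi L_1u)$ satisfies the first bound. It is therefore small and harmonic in $\Omega\setminus\B_6$. Cut it off in $\B_7\setminus\B_6$.
\end{proof}

Any H\"older continuous $h$ can be approximated by functions to which this lemma applies. After extending $h$ to the plane, the heat kernel bounds show that $h_t=(1-t^2\nabla\cdot a_1\nabla)^{-1}h$ satisfies
\begin{equation}\label{reg}
\|h_t-h\|_\infty\le Ct^c\|h\|_{C^c},\qquad\|L_1h_t\|_\infty\le Ct^{-2}\|h\|_\infty.
\end{equation}

A {\em weight} is a function $g$ with $C_0^{-1}\le g\le C_0$. Constants may now depend on $C_0$. Let $X_j[g]$ solve $\nabla\cdot g^2a_j\nabla X=0$ in $\Omega$, with $X=z$ on $\partial\Omega$. For a continuum $E\subset\overline{\B_6}$, let $\Res_j[g](E)$ be the reciprocal of its capacity in $\Omega$ for the conductivity $g^2a_j$. A relative change of size $\eta$ in $g$ changes $\Res$ by a factor $1+O(\eta)$ and, by Meyers' estimate, changes $X$ by $O(\eta)$. Moreover,
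\begin{equation}\label{sep}
|X[g](x)-X[g](x')|\ge c|x-x'|^C\qquad(x,x'\in\B_6).
\end{equation}
Indeed, for $|b|=1$, $\Re(bX)$ is the real part of a $g^2a$-holomorphic function $f_b$, real-linear in $b$. The boundary curve of $f_b$ meets each vertical line at most twice. So $f_b$ is injective by the argument principle, and $|f_b(x)-f_b(x')|\ge c|x-x'|^C$. Now choose $b$ such that this difference is real.

\begin{lemma}\label{weights}
Let $\|g\|_{C^c}\le1/s$, $g'=(g/\phi)\circ F^{-1}$ and $\diam E\ge s$. Then
\[
\|X_1[g]-X_2[g']\circ F\|_\infty+|\Res_1[g](E)-\Res_2[g'](F(E))|\le Cs^{-C}\kappa^c.
\]
\end{lemma}

\begin{proof}
Let $\tilde g=g_t$ be as in \eqref{reg}, and let $\tilde g'$ be its transplant. Suppose that $-\nabla\cdot\tilde g^2a_1\nabla v=f\in L^\infty$, with zero or linear boundary values. Then $u=\tilde gv$ satisfies $\tilde gL_1u-uL_1\tilde g=f$. Transplant $u$ and put $v'=u'/\tilde g'$. Then $v'$ has the same boundary values as $v$, the function $v'\circ F$ is close to $v$, and
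\[
-\nabla\cdot\tilde g'^2a_2\nabla v'=\tilde g'L_2u'-u'L_2\tilde g'=F_*f+O_{L^p}\big(\kappa^ct^{-4}(1+\|f\|_\infty)\big).
\]
Choose $t$ as a small power of $\kappa$. Then the solutions for $(g^2a_1,f)$ and $(g'^2a_2,F_*f)$ correspond under $F$ up to $Cs^{-C}\kappa^c(1+\|f\|_\infty)$. The case $f=0$ gives the claim for $X$.

Taking for $f$ the normalized indicator of a small disc shows that the two Dirichlet Green's functions correspond under $F$ up to $C(s|x-x'|)^{-C}\kappa^c$. Now $\Res(E)$ is the least Green energy of a probability measure on $E$. Since $E$ is a continuum, its equilibrium potential is H\"older continuous. So, by Caccioppoli's inequality, the minimizing measure gives mass at most $Cs^{-C}\rho^c$ to discs of radius $\rho$. The neighborhood of the diagonal is therefore negligible. Using the image of each minimizer as a competitor for the other proves the claim.
\end{proof}

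\subsection{Agreement of the two changes of variables}

\begin{prop}\label{couple}
We have $\|F_1-F_2\|_\infty+\|\phi_1-\phi_2\|_\infty\le C\kappa^c$.
\end{prop}

\begin{proof}
We work in the second medium and omit its index. Put
\[
\Psi=F_2\circ F_1^{-1},\qquad\beta=(\phi_2/\phi_1)\circ F_1^{-1},\qquad\mathcal Tg=\beta\cdot g\circ\Psi,\qquad g_m=\mathcal T^m1=\prod_{j<m}\beta\circ\Psi^j.
\]
Suppose that a weight $g$ oscillates by at most $\eta$ on discs of radius $s$, and that $s^{-C}\kappa^c\le\eta$. Mollify $g$ at scale $s$, and apply Lemma \ref{weights} at both frequencies to the weight $\phi_2\cdot g\circ F_2$. This gives
\begin{equation}\label{step}
X[\mathcal Tg]=X[g]\circ\Psi+O(\eta),\qquad\Res[\mathcal Tg](E)=(1+O(\eta))\Res[g](\Psi(E)),
\end{equation}
whenever $E$ or $\Psi(E)$ has diameter at least $s$.

Let $M$ be a large integer and $\eta=M^{-2}$. We choose $\rho$, then $l$, then $s$ as successively higher fixed powers of $1/M$. All conditions hold with $M$ a small power of $1/\kappa$. We prove by induction on $m\le M$ that $C_0^{-1}\le g_m\le C_0$, for a suitable $C_0$, and that $g_m$ oscillates by at most $\eta$ on discs of radius $\rho$. Assume this up to $m$.

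Write $d(E)=\log(100/\diam E)$. For all weights, $\Res[g](E)\asymp d(E)$. Iterating \eqref{step} gives
\begin{equation}\label{iter}
\tfrac12\Res[1](\Psi^j(E))\le\Res[g_j](E)\le2\Res[1](\Psi^j(E)),\qquad j\le m,
\end{equation}
as long as the intermediate images have diameter at least $s$. Over any stretch on which the iteration is valid, $d(\Psi^i(E))$ changes by at most a constant factor. So this proviso holds automatically when $E$ or $\Psi^j(E)$ has diameter at least $l$. In particular, $\Psi^{\pm j}$ maps discs of radius $t\ge l$ to sets of diameter at most $Ct^c$. Hence $\log g_{m+1}$ oscillates by at most $CM\rho^c\le c\eta$ on discs of radius $\rho$.

It remains to bound $H=g_m(x)$ above and below in terms of $K$ alone. Then $g_{m+1}=\mathcal Tg_m$ is bounded by a constant $C_0$ that depends only on $K$ and $\beta$, and the induction closes. On $B(x,\rho)$ the weight is within a factor $2$ of $H$. So every continuum $E\subset B(x,\rho/2)$ satisfies
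\[
c_KH^{-2}d(E)-C\log(1/\rho)\le\Res[g_m](E)\le C_KH^{-2}d(E)+C\log(1/\rho),
\]
where $c_K$ and $C_K$ depend only on $K$.

Suppose that $H$ is small in terms of $K$. By \eqref{iter}, $\Psi^m$ maps each segment of length $l$ in $B(x,\rho/2)$ to a set of diameter at most $l^2$. Subdividing, it maps a segment of length $\rho/2$ to a set of diameter at most $l$. But \eqref{iter} shows that this diameter is at least $\rho^C$, a contradiction.

Suppose that $H$ is large. Take a segment of length $\rho^C$ at $\Psi^m(x)$ whose preimage lies in $B(x,\rho/2)$. Its pieces of length $l$ have preimages of diameter at most $l^2$. The same argument gives a contradiction. This completes the induction.

Now let $\bar g=(g_0g_1\cdots g_{M-1})^{1/M}$. This is a weight that oscillates by $O(\eta)$ on discs of radius $\rho$, and
\[
\mathcal T\bar g=\bar g\,g_M^{1/M}=\bar g\,(1+O(1/M)).
\]
By \eqref{step}, $X[\bar g]\circ\Psi=X[\bar g]+O(1/M)$. So $\|\Psi-\mathrm{id}\|_\infty\le CM^{-c}$, by \eqref{sep}. Consequently $\log g_j=j\log\beta+O(j(jM^{-c})^c)$. Since $\log g_j$ is bounded, taking $j$ to be a small power of $M$ gives $|\log\beta|\le CM^{-c}$.
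\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{couple}, after replacing $\kappa$ by a small power of itself, \eqref{green} holds at both frequencies with one pair $(F,\phi)$. Write $L_j^\omega$ for the operators at frequency $\omega$, and $\tilde n_j=n_j1_{\B_3}$.

Let $h$ be Lipschitz with norm at most one. Let $u$ and $v$ be the regularizations \eqref{reg} of $\phi\cdot h\circ F$ and $\phi$. Transplant $u$ at frequency $\omega_1$ and $v$ at frequency $\omega_2$. Green's identity gives
\[
\int_\Omega(vL_1^{\omega_1}u-uL_1^{\omega_2}v)=(\omega_2^2-\omega_1^2)\int_\Omega\tilde n_1uv+\mbox{boundary terms}.
\]
The same identity holds for $u',v'$ in the second medium, with the same boundary terms. By Lemma \ref{transplant}, the left sides agree up to $O(\kappa^ct^{-4})$. Also $u'$ is close to $h$, and $v'$ is close to $1$. With $t$ a small power of $\kappa$, we obtain
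\[
\Big|\int\big(F_*(\phi^2\tilde n_1)-\tilde n_2\big)h\Big|\le C\kappa^c.
\]
The function $e=F_*(\phi^2\tilde n_1)-\tilde n_2$ is bounded in $L^p$. By interpolation, its product with any H\"older function is $O(\kappa^c)$ in $W^{-1,q}$, for some $q>2$.

Now let $\omega\ge0$ be arbitrary, and let $u'$ be the transplant at frequency $\omega_1$ of a function $u$. The residual $L_2^\omega u'-F_*(\phi L_1^\omega u)$ equals $(\omega^2-\omega_1^2)eu'$ up to a term that is small in $L^p$. So Lemma \ref{transplant} holds at frequency $\omega$, with the residual measured in $W^{-1,q}$.

For $\omega=0$ and $u=1$, Meyers' estimate gives $u'=1+O(\kappa^c)$. Hence $\phi=1+O(\kappa^c)$. Since $F=\mathrm{id}+O(\kappa^c)$ outside $\B_3$, the bound for $e$ gives the bound for $F_*n_1-n_2$ in \eqref{est}.

For $\omega=0$ and $u=R_{a_1}f$, we get $\|R_{a_1}f-(R_{a_2}F_*f)\circ F\|_\infty\le C\kappa^c\|f\|_\infty$. As in Lemma \ref{weights}, the kernels of $R_{F_*a_1}$ and $R_{a_2}$ then differ by $O(\kappa^c)$ outside a $\kappa^c$-neighborhood of the diagonal. Both are logarithmically bounded, so \eqref{est} follows.

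Finally, let $u=u_1(\cdot,\zeta,\omega)$, and extend $u'$ by $u$ outside $\Omega$. Then $u'$ solves the scattering problem for the second medium, up to a compactly supported source of size $C_\omega\kappa^c$ in $W^{-1,q}$. Lemma \ref{forward} and Meyers' estimate give \eqref{fields}.
\end{proof}

\section{Consequences and concluding remarks}\label{sec:cons}

Letting $\varepsilon\to0$ and using the compactness of quasiconformal maps gives uniqueness.

\begin{cor}\label{uniq}
Two media in $\mathcal M_K$ with the same data at two frequencies satisfy $(a_2,n_2)=(F_*a_1,F_*n_1)$ for a quasiconformal map $F$ that is the identity near infinity. If $a_1$ and $a_2$ are scalar, then $F$ is conformal and the media are equal.
\end{cor}

\begin{remark}
{\em In \cite{Zhou}, the output of a network on anisotropic data is interpreted as an isotropic medium with the same data. By Corollary \ref{uniq} and scaling, such a medium, bounded, uniformly elliptic and with compactly supported contrast, can exist only if the principal isothermal coordinate of $a$ is the identity near infinity. If $a$ is a constant anisotropic matrix in $\B_1$, this coordinate is $z+b/z$ outside $\B_1$, with $b\ne0$. So there is no isotropic representation, although isotropic laminates fit the data arbitrarily well. Theorem \ref{main} shows that all such fits, with uniformly bounded contrast, homogenize to the anisotropic medium up to changes of variables.}
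\end{remark}

\begin{cor}
Draw $N\ge2$ training media and one test medium independently from any distribution on $\mathcal M_K$. Return the training medium whose data are nearest to the test data. Then the expected error, measured by the left side of \eqref{est} for a suitable $F$, is at most $C(\log N)^{-c}$.
\end{cor}

\begin{proof}
By Lemma \ref{forward}, the data split into at most $\exp(C|\log\varepsilon|^3)$ sets of diameter $\varepsilon$. The probability that the test data fall in a set with no training data is at most this number divided by $N$. Take $|\log\varepsilon|=c(\log N)^{1/3}$ and apply Theorem \ref{main}.
\end{proof}

\begin{remark}
{\em For $K>1$ the logarithm in \eqref{est} cannot be improved, by Mandache's counting argument \cite{Man}. Take $a_1=a_2=I$, and suppose that the left side of \eqref{est} equals $\eta$. Comparing Green's functions with poles outside $\B_5$ gives $\|F-\mathrm{id}\|_\infty\le C\eta^c$, and hence $\|n_1-n_2\|_{H^{-1}}\le C\eta^c$. There are $2^{m^2}$ two-valued indices on an $m\times m$ grid, at mutual $H^{-1}$ distance at least $cm^{-2}$. If $m^2\ge C|\log\varepsilon|^3$, two of them have misfit at most $\varepsilon$. So $\eta\ge c|\log\varepsilon|^{-C}$ for this pair and every $C$-quasiconformal $F$.}
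\end{remark}

We have identified the quantity that two-frequency data determine stably when only ellipticity and boundedness are known, and the order of its modulus of continuity. The exponent $c$ comes partly from a compactness argument and is not explicit. The proof needs real coefficients, so absorbing media are not covered. It also does not provide an efficient reconstruction algorithm.

\appendix
\section{Auxiliary estimates}

Call $u$ {\em $\rho$-dense} if it vanishes somewhere in every closed disc of radius $\rho$ that lies at distance at least $\rho$ from the point $y$. The construction of $\varphi$ below is that of \cite{LMNN}.

\begin{lemma}\label{nodal}
There is $\rho_0>0$ with the following property. Let $u$ be real and $\rho$-dense, with $\rho\le\rho_0$. Suppose that $Lu=s\delta_y$ and that $u-\Re(be^{kz})$ is $k$-decaying. Then
\[
u=\varphi\,\big[\Re(be^{k\Phi})+s\varphi(y)g_k(\Phi-\Phi(y))\big],\qquad\|e^{|z|}(\varphi-1)\|_\infty+\|\nabla\varphi\|_2\le C\rho,
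\]
where $\Phi$ is $C$-quasiconformal and satisfies \eqref{qc}. If $s=0$, then $be^{k\Phi}$ is $\varphi^2a$-holomorphic.
\end{lemma}

\begin{proof}
Let $Z=\{u=0\}$. If $z_0\in Z$ and $|z_0-y|\ge\rho$, then the maximum principle shows that $Z$ meets every circle about $z_0$ of radius less than $\rho$. Hence $\|h\|_2\le C\rho\|\nabla h\|_2$ on $H^1_0(\C\setminus Z)$. So $L$ is coercive on this space. Solve $Lh=V$ in it, and put $\varphi=1+h$.

Testing with $e^{2\min(|z|,t)}h$ and letting $t\to\infty$ gives $\|\nabla h\|_2\le C\rho$ and $\|e^{|z|}h\|_2\le C\rho^2$. The extension of $|h|$ by zero satisfies $-\nabla\cdot a\nabla|h|\le|V|(1+|h|)$. The local maximum estimate on discs of radius $\rho$ gives $|h|\le C\rho e^{-|z|}$.

Let $\chi$ be a test function supported away from the pole of $u$. Test the equation for $u$ with $\chi\varphi$, and the equation for $\varphi$ with $\chi u\in H^1_0(\C\setminus Z)$. Subtracting gives $\nabla\cdot\varphi^2a\nabla(u/\varphi)=0$ away from the pole, including across $Z$. Thus $u/\varphi$ is locally the real part of a $\varphi^2a$-holomorphic function. Its Beltrami coefficient is single-valued and is $O(|h|)$ outside $\B_1$. Let $\Phi$ be the principal solution for this coefficient.

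The function $(u/\varphi)\circ\Phi^{-1}$ is harmonic off $\Phi(y)$. If $s\ne0$, it tends to $\pm\infty$ there, so it has a logarithmic pole, whose flux is $s\varphi(y)$. Since $\varphi\to1$ and $\Phi-z\to0$ at infinity, it differs from $\Re(be^{kw})+s\varphi(y)g_k(w-\Phi(y))$ by an entire harmonic $k$-decaying function. That function is zero.
\end{proof}

\begin{lemma}\label{good}
Let $a_j$ be symmetric matrix fields on $\C$ with $K^{-1}I\le a_j\le KI$, and let $\nu_j\to\infty$. Along a subsequence there are numbers $\nu_j'\to\infty$ with $\nu_j/j\le\nu_j'=o(\nu_j)$, and a quasiconformal map $\Theta$ fixing $0$ and $1$, with the following property. Suppose that $f_j$ are $C$-quasiconformal maps of the plane, that $e^{f_j}$ is $\sigma_j$-holomorphic, and that $\|\sigma_j-a_j\|_\infty\to0$. Then every locally uniform subsequential limit of $(f_j-f_j(0))/\nu_j'$ is a complex multiple of $\Theta$.
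\end{lemma}

\begin{proof}
For a square $S$, define the matrix $\mathbf a_j(S)$ by
\[
e\cdot\mathbf a_j(S)e=\min\Big\{|S|^{-1}\int_Sa_j\nabla v\cdot\nabla v:\ v\in e\cdot x+H^1_0(S)\Big\}.
\]
Let $\mathbf a_{j,i}(x)$ be its value on the dyadic square of side $2^{-i}$ containing $x$. Let $dm$ be a probability measure with a positive density that is constant on unit squares. By subadditivity, $\mathbf a_j(S)$ is at most the mean of its values on the subsquares. So, for $0\le i\le i'$,
\[
\int|\mathbf a_{j,i'}-\mathbf a_{j,i}|^2dm\le\int|\mathbf a_{j,i'}|^2dm-\int|\mathbf a_{j,i}|^2dm.
\]
The integrals on the right are bounded. By the pigeonhole principle there are $i_j$ and $I_j\to\infty$ such that $\nu_j'=2^{i_j}$ lies in the required range and the increment from $i_j-I_j$ to $i_j+I_j$ tends to zero.

Let $\Theta$ and $\Theta'$ be nonconstant limits, coming from $f_j$ and $f_j'$. It suffices to show that $d\Theta\wedge d\Theta'=0$. The two maps then have the same Beltrami coefficient and are proportional.

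Fix $A$ and a power $t$ of $2$, and divide a bounded region into dyadic squares $S$ of side $t/\nu_j'$. Let $p_j\to\infty$ slowly. Call $S$ {\em good} if two conditions hold. First, the mean of $|\nabla f_j|^2+|\nabla f_j'|^2$ on $S$ is at most $A\nu_j'^2$. Second, $|\mathbf a_j(S')-\mathbf a_j(S)|\le1/p_j$ for all dyadic squares $S'$ within distance $p_j/\nu_j'$ of $S$ whose side lies between $1/(p_j\nu_j')$ and $p_j/\nu_j'$. The other squares have total area $O(1/A)+o(1)$.

Magnify a sequence of good squares by $\nu_j'$. Along a subsequence, $\sigma_j$ $H$-converges. The limit has the same effective matrix on all dyadic squares, so it is a constant matrix $\sigma$, by Lebesgue's theorem. After subtracting constants in $\R+2\pi i\mathbb Z$, the maps $f_j$ converge locally uniformly and weakly in $W^{1,q}_{loc}$. The limit $f$ is constant or quasiconformal, and $e^f$ is $\sigma$-holomorphic.

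The function $\Re e^f+i(\det\sigma)^{-1/2}\Im e^f$ is zero-free and holomorphic in a linear coordinate $X$ determined by $\sigma$. Its logarithm is constant or injective, hence affine in $X$. So $f=\alpha X+b$, with $|b|\le C$ up to a constant and $|\alpha|+|\nabla b|\le C\sqrt A$. The same holds for $f'$, with the same $X$. Then
\[
df\wedge df'=d(b\,df'-\alpha b'\,dX),
\]
so its integral over the magnified square is $O(t\sqrt A)$, while that square has area $t^2$.

By weak continuity of Jacobians, the good squares contribute $O(\sqrt A/t)+o(1)$ to $\nu_j'^{-2}\int\chi\,df_j\wedge df_j'$, for any test function $\chi$. By higher integrability, the others contribute $O(A^{-c})+o(1)$. Let $j\to\infty$, then $t\to\infty$, then $A\to\infty$.
\end{proof}

\begin{lemma}\label{forward}
Fix $\omega>0$. The scattering problem is uniquely solvable, also with a source in $H^{-1}$ supported in $\Omega$, with local $H^1$ bounds uniform over $\mathcal M_K$. The far-field patterns are covered by $\exp(C|\log\varepsilon|^3)$ balls of radius $\varepsilon$.

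If two patterns differ by at most $\varepsilon$, then there is a real-linear map $\mathcal E$ on the entire solutions of $L_2u=0$ such that $\mathcal Eu=u$ outside $\B_3$ and
\[
\|\mathcal Eu\|_{L^\infty(\B_3)}\le C\|u\|_{L^\infty(\B_3)},\qquad\|L_1\mathcal Eu\|_\infty\le\delta\|u\|_{L^\infty(\B_3)},\qquad\delta=Ce^{-|\log\varepsilon|^{1/2}}.
\]
\end{lemma}

\begin{proof}
Uniqueness follows from Rellich's lemma and unique continuation, and existence from the Fredholm alternative. If the bounds were not uniform, $H$-compactness would produce a nonzero outgoing solution without sources for a medium in $\mathcal M_K$. The Fourier coefficients of the patterns therefore decay exponentially, uniformly over the class. This gives the covering bound.

Let $\mathcal S_jv$ be the field scattered by the $j$-th medium from a solution $v$ of $\Delta v+\omega^2v=0$ in $\B_3$. Expand $v$ in Bessel functions and $\mathcal S_jv$ in Hankel functions. The matrix entries of $\mathcal S_1-\mathcal S_2$ in these bases are $O(\varepsilon)$. As a map from $L^2(\B_{5/2})$ to $C^2(\overline{\B_3}\setminus\B_2)$, its modes of order at most $m$ contribute $\varepsilon e^{Cm\log m}$. By the uniform bounds, the other modes contribute $Ce^{-cm}$. With $m=C|\log\varepsilon|^{1/2}$, the norm is at most $\delta$.

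Given $u$, let $u^s$ be the outgoing volume potential of $\nabla\cdot(a_2-I)\nabla u+\omega^2(n_2-1)u$, and let $v=u-u^s$. Then $v$ is a free solution in $\B_3$ and $u^s=\mathcal S_2v$. Put $\mathcal Eu=u+\chi\Re(\mathcal S_1v-\mathcal S_2v)$, where $\chi=1$ on $\B_2$ and $\chi$ is supported in $\B_3$. Then $L_1\mathcal Eu$ consists only of commutator terms in $\B_3\setminus\B_2$, which satisfy the stated bound.
\end{proof}

\end{document}
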